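# Sharp Continuity Laws for Selective State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lyu and Erichson bounded the discretization error of a selective state-space layer by $O(\tau)$, where $\tau$ is the sampling step. For S6, their constant is exponential in $\kappa$, the product of input amplitude and gate strength. We determine the true dependence. For stable, nondegenerate layers and Hölder inputs, we prove matching upper and lower bounds, jointly in $\kappa$ and $\tau$, for the zero-order hold, bilinear and exponential-Euler rules. For the scalar S6 layer and Lipschitz inputs, the normalized zero-order hold error is $O(\tau)$ with no dependence on $\kappa$. For a generic multichannel layer it is of order $\min(1,\kappa\tau)$, and no method using the same samples does better. On inputs with Lipschitz derivative, the multichannel error falls to $\min(1,\sqrt\kappa\,\tau)$. Without any stability assumption, we also improve the original constant to within a factor of two of the best possible.

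## 1 Introduction

A state-space model (SSM) is designed as a differential equation and executed as a recurrence. Moving a model to a new sampling rate, or training it on subsampled data, relies on the two being close. In S4 (Gu et al., 2022) the equation is linear, so the relative error does not depend on the size of the input. In S6 (Gu and Dao, 2023) the input also sets the speed of the dynamics, and a large input makes the equation stiff.

Yu, Lyu and Erichson (2026) proposed to measure a model's continuity by its convergence under temporal refinement. Their main result is a first-order error bound whose constant, for S6, grows exponentially with amplitude and selectivity. They infer that S6 loses continuity in that regime. An upper bound alone cannot settle this, so we ask:

> *How does the refinement error of a selective layer actually depend on amplitude and selectivity?*

The answer has three parts.

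- **Which property of the model matters?** It is the order to which the forcing term vanishes where the gate opens. This order is two for scalar S6 and generically zero for multichannel S6.
- **Does the discretization rule matter?** Three standard rules have the same order for a fixed system, but they respond differently to amplitude.
- **Does the regularity of the input matter?** It changes the exponent of the amplitude as well as that of the step.

Related work is discussed in Appendix A. Our contributions are the following.

1. Under the hypotheses of Yu et al., we improve their constant and show that the new one is optimal within a factor of two (Lemma 1).
2. For each stable, nondegenerate layer, we find the worst-case error of three rules up to constant factors (Theorem 1). This is our main result.
3. We show that scalar S6 with zero-order hold converges uniformly in amplitude and selectivity, at the best rate any rule can achieve. Stability is necessary for this (Corollaries 1 and 2, Proposition 1).
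4. We prove a sharp square-root law for multichannel layers on smooth inputs (Theorem 2).

## 2 Selective systems and their discretizations

For an input $u:[0,1]\to\mathbb R^d$, consider
$$x'(t)=\Delta(u(t))\bigl(Ax(t)+f(u(t))\bigr),\qquad y(t)=C(u(t))x(t),\qquad x(0)=0, \tag{1}$$
where $A\in\mathbb R^{n\times n}$, $\Delta>0$, and $C(u)$ is a row vector. Yu et al. take $d=1$ and $f(u)=B(u)u$. We omit their feedthrough term $Du$, which cancels in every error.

Let $t_k=k\tau$ for $0\le k\le N=\lfloor1/\tau\rfloor$. Put $u_k=u(t_k)$, $f_k=f(u_k)$, $h_k=\tau\Delta(u_k)$ and $R(h)=(I-hA/2)^{-1}(I+hA/2)$. With $x_0=0$ and $y_k=C(u_k)x_k$, the three rules are
$$\begin{aligned}
&\textbf{(ZOH)} && x_{k+1}=e^{h_kA}x_k+\textstyle\int_0^{h_k}e^{sA}\,ds\,f_k,\\
&\textbf{(Bilinear)} && x_{k+1}=R(h_k)x_k+h_k(I-h_kA/2)^{-1}f_k,\\
&\textbf{(Euler)} && x_{k+1}=e^{h_kA}x_k+h_kf_k.
\end{aligned}$$
Zero-order hold (ZOH) and the bilinear rule are those of Yu et al. The third is the exponential-Euler update of the released Mamba code (see Lahoti et al., 2026), written with the same indexing.

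In lower bounds, a *rule* means any map from $(u_0,\dots,u_N)$ to $(y_0,\dots,y_N)$. It may depend on the system and on $\tau$, and it need not be causal.

## 3 How large is the constant for an arbitrary system?

We begin in the setting of Yu et al. (2026, Lemma 1). Let $d=1$, $f(u)=B(u)u$ and $A\ne0$. Let $L_u,L_B,L_\Delta$ be Lipschitz constants of $u,B,\Delta$. Let $M_u,M_B,M_C,M_\Delta$ be the maximal norms of $u,B(u),C(u),\Delta(u)$ on $[0,1]$. Put
$$m=M_\Delta\|A\|_2,\qquad P=(L_BM_u+M_B)\frac{e^m-1}{\|A\|_2},\qquad Q=L_\Delta M_BM_ue^m.$$
Their ZOH bound is $M_CL_u\bigl(P+\frac{e^m-1}{m}Q\bigr)\tau$, and their bilinear bound adds an unspecified $O(\tau^2)$ term.

**Lemma 1.** *In this setting, ZOH satisfies*
$$|y_k-y(t_k)|\le\tfrac12M_CL_u(P+Q)\,\tau.$$
*If $\tau m\le1$, the bilinear rule satisfies the same bound with $M_CM_BM_ue^m(e^{m^3\tau^2/9}-1)/\|A\|_2$ added. For any positive values of the parameters, there are a system and inputs depending on $\tau$ for which both rules have error $\frac14M_CL_u(P+Q)\tau+O(\tau^2)$.*

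All proofs are in Appendix B. Lemma 1 removes one of the two exponential factors in the selective term and shows that the other is needed. The extremal system is unstable, however, whereas S4D and Mamba are parameterized to be stable.

## 4 Does a large input destroy continuity?

Let $\sigma(z)=\log(1+e^z)$. We call (1) a *stable selective layer* if:

- $A$ is Hurwitz, meaning that its eigenvalues have negative real part;
- $f$ and $C$ are homogeneous polynomial maps of degrees $q\ge1$ and $q'\ge0$;
- $\Delta(u)=\sigma(\kappa g(u)+b)$, where $g(u)=\hat w^\top u$, $\|\hat w\|=1$ and $\kappa\ge0$.

The matrix $A$ need not be diagonal or normal, and it may have complex eigenvalues. Replacing $u$ by $\alpha u$, with $\alpha>0$, is equivalent to replacing $\kappa$ by $\alpha\kappa$ and multiplying all outputs by $\alpha^{q+q'}$. We may therefore normalize the input and let $\kappa$ represent both amplitude and selectivity.

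For $0<\gamma\le1$, let $\mathcal U_\gamma$ consist of the inputs with $\|u(t)\|\le1$ and $\|u(t)-u(s)\|\le|t-s|^\gamma$. The worst-case error of a rule is
$$E(\kappa,\tau)=\sup_{u\in\mathcal U_\gamma}\max_{k\le N}|y_k-y(t_k)|.$$

The states $x$ with $C(u)e^{sA}x=0$ for all $u,s$ form an $A$-invariant subspace. Passing to the quotient changes no output of (1) or of the three rules. We assume this has been done, so the layer is *observable*, and that $f\not\equiv0$. The **gate order** $p$ is the largest integer such that $g^p$ divides $f$.

The layer is *nondegenerate* if neither $C(u)A^{-1}f(u)$ nor $C(u)f(u)$ is the zero polynomial. The second condition is used only for the Euler rule. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $A,f,C,\hat w,b,\gamma$, but not on $\kappa$, $\tau$ or $u$.

**Theorem 1.** *Fix a stable selective layer of gate order $p$, and let $0<\gamma\le1$. Put*
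$$\Lambda=\kappa^{-p\gamma/(1+\gamma)}\min(1,\kappa\tau^\gamma).$$

*(a) For all $\kappa\ge1$ and $0<\tau<1$,*
$$\begin{aligned}
E_{\rm ZOH}&\lesssim\tau^\gamma+\Lambda,\\
E_{\rm Bil}&\lesssim\tau^\gamma+\Lambda+\min(1,\kappa\tau)^2+\tau^\gamma\min(\kappa\tau,1/\tau),\\
E_{\rm Eul}&\lesssim\tau^\gamma+\Lambda+\kappa\tau.
\end{aligned}$$

*(b) If the layer is nondegenerate, there are $\kappa_0,\tau_0>0$ such that all three estimates hold with $\asymp$ whenever $\kappa\ge\kappa_0$ and $\tau\le\tau_0$. In this range, every rule has $E\gtrsim\Lambda$.*

The table gives these orders for Lipschitz inputs.

| Layer | $f(u)$ | $p$ | ZOH | Bilinear | Euler |
|---|---|---|---|---|---|
| Scalar S6 | $Bu^2$ | 2 | $\tau$ | $\tau+\min(1,\kappa\tau)^2$ | $\kappa\tau$ |
| Scalar, only $\Delta$ selective | $Bu$ | 1 | $\tau+\min(\sqrt\kappa\,\tau,\kappa^{-1/2})$ | $\min(1,\sqrt\kappa\,\tau+\kappa^2\tau^2)$ | $\kappa\tau$ |
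| Channel $i$ of generic S6, $d\ge2$ | $u^{(i)}W_Bu$ | 0 | $\min(1,\kappa\tau)$ | $\min(1,\kappa\tau)$ | $\kappa\tau$ |

The two factors of $\Lambda$ have a simple meaning. The state stops following the input when $g$ falls to about $\kappa^{-\gamma/(1+\gamma)}$, so it retains a value of size $\kappa^{-p\gamma/(1+\gamma)}$. Oscillations between samples can then erase a fraction of order $\min(1,\kappa\tau^\gamma)$ of that value without being observed.

The first row is the model in Corollary 2 of Yu et al. For ZOH, its exponential constant can be replaced as follows.

**Corollary 1.** *Let $d=1$, $A$ be Hurwitz, $f(u)=Bu^2$, $C(u)=Cu$ and $\Delta(u)=\sigma(wu+b)$. For every $w\in\mathbb R$, every Lipschitz input and every $0<\tau<1$, ZOH satisfies*
$$|y_k-y(t_k)|\le c(A,b)\,\|B\|_2\|C\|_2\,M_u(M_u+L_u)L_u\,\tau.$$
*Now fix $w$ and $u$, and suppose that $CA^{-1}B\ne0$ and that $wu>0$ somewhere. Then the relative error $\max_k|y_k-y(t_k)|/\max_k|y(t_k)|$ on the input $\alpha u$ is $O(\tau)$ as $\tau\to0$, uniformly over all large $\alpha$. Here the constant may depend on $u$ and $w$.*

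Yu et al. observe a growing relative error for $1\le\alpha\le32$. For ZOH, Corollary 1 shows that such growth cannot continue without bound. By contrast, Theorem 1 confirms a loss of continuity for the other two rules and for generic multichannel layers.

**Corollary 2.** *For a nondegenerate stable selective layer, $0<\gamma\le1$ and small $\tau$,*
$$\sup_{\kappa\ge0}E_{\rm ZOH}(\kappa,\tau)\asymp\tau^{\min\{\gamma,\ p\gamma^2/(1+\gamma)\}},$$
*and no rule has a smaller order. In particular, convergence uniform in $\kappa$ is possible exactly when $p\ge1$.*

For scalar S6, the uniform order is $1$ when $\gamma=1$ and $1/3$ when $\gamma=1/2$. The stability assumption cannot be dropped.

**Proposition 1.** *In scalar S6, let $(A,B,C)$ be controllable and observable, with $A$ invertible but not Hurwitz. There is $c>0$ such that every rule has $\sup_\kappa E(\kappa,\tau)\ge c$ on $\mathcal U_1$, for all $\tau\le1/8$.*

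## 5 Beyond Lipschitz inputs: Does smoothness help?

The obstruction $\Lambda$ comes from oscillations on the scale of the grid, so smoother inputs should weaken it. For $1<\gamma\le2$, let $\mathcal U_\gamma$ consist of the differentiable $u\in\mathcal U_1$ with $\|u'(t)-u'(s)\|\le|t-s|^{\gamma-1}$.

**Theorem 2.** *For a stable selective layer, $1<\gamma\le2$, $\kappa\ge1$ and $0<\tau<1$,*
$$E_{\rm ZOH}\lesssim\min(1,\sqrt\kappa\,\tau+\kappa\tau^\gamma).$$
*If $C(u)A^{-1}f(u)$ does not vanish identically on $\{g=0\}$, the reverse inequality holds for all large $\kappa$ and small $\tau$.*

The last condition holds for generic multichannel S6. To keep a fixed small error, such a layer needs on the order of $\kappa^{1/\gamma}$ ZOH steps, for every $0<\gamma\le2$. The term $\sqrt\kappa\,\tau$ is attained by affine inputs, so further smoothness does not help.

## 6 Conclusion

For a stable, nondegenerate layer, the refinement error on Hölder inputs is determined by the gate order, the Hölder exponent and the discretization rule. It is never exponential in the amplitude. Scalar S6 with ZOH converges uniformly over all amplitudes. A generic multichannel layer does not, and no change of rule can repair this, because the samples lack the necessary information.

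## A Related Work

**Discretization of SSMs.** The refinement framework, and the comparison with a piecewise constant input, come from Yu et al. (2026). Lahoti et al. (2026) analyze local quadrature errors. Liu and Lin (2026) prove second-order convergence of a two-endpoint rule for cellwise smooth coefficients, and they note that unresolved jumps defeat endpoint rules. Their constants involve bounds on the coefficients and their derivatives, which grow with $\kappa$ here. The lower bound $\Lambda$ applies to these rules too. Bendahi et al. (2026) study discretization of non-selective state-space neural operators.

**Perturbation bounds.** The closest estimate is that of Humphries and Midgley (2026), who improve an additive bound that they attribute to Cao et al. For a real scalar cell with equilibria bounded by $M$, they show that changing the equilibria by $\eta$ and $\log\Delta$ by $r$ changes the state by at most $\eta+2M(e^r-1)$, at every length. With the trivial state bound, this yields our ZOH upper bound when $p=0$, $\gamma\le1$ and $A$ is real diagonal. We do not claim that case as new. Their estimate gives no convergence uniform in $\kappa$. Their lower bound uses freely chosen timescale sequences, while ours use samples of a Hölder input to a given layer.

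**Stiff equations.** ZOH is an exponentially fitted method. Parameter-uniform convergence of such methods is classical when the damping coefficient stays away from zero (Doolan et al., 1980; Miller, 2020). Isolated turning points have been treated for boundary value problems (Berger et al., 1984). Here the gate may close on an arbitrary open set, and the input may be rough. The weak damping of stiff modes by the bilinear rule is also classical (Hairer and Wanner, 1996).

**Techniques.** We read the gate as a change of time, as do Tallec and Ollivier (2018). Lower bounds from bumps invisible to the samples are standard in information-based complexity; see, for example, Kacewicz (2017).

## B Proofs of the Theoretical Results

The upper bounds rest on one observation: the state is small whenever the gate is near its threshold, and elsewhere errors are either damped or barely produced. The lower bounds use explicit inputs.

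Abbreviate $\delta(t)=\Delta(u(t))$, $f(t)=f(u(t))$ and $g(t)=g(u(t))$. Call $S(r,t)=\int_r^t\delta$ the *clock*. Then
$$x(t)=\int_0^te^{S(r,t)A}\delta(r)f(r)\,dr. \tag{2}$$
Tildes denote the same quantities for a second input $v$, and $\xi=\tilde x-x$. For the held input $v(t)=u(\tau\lfloor t/\tau\rfloor)$, the ZOH state is exactly $\tilde x(t_k)$.

### B.1 Proof of Lemma 1

**Case I: ZOH.** Let $v$ be the held input, and put $M_f=M_BM_u$ and $L_f=L_BM_u+M_B$. By (2), $\|Ax(r)+f(r)\|_2\le M_fe^{mr}$. Since
$$\xi'=\tilde\delta A\xi+(\tilde\delta-\delta)(Ax+f)+\tilde\delta(\tilde f-f), \tag{3}$$
we obtain
$$\|\xi(t_k)\|_2\le\int_0^{t_k}\bigl(L_\Delta M_fe^{m}+M_\Delta L_fe^{m(t_k-r)}\bigr)|v(r)-u(r)|\,dr.$$
On each cell $[t_j,t_{j+1})$, the bracket is nonincreasing and $|v-u|\le L_u(r-t_j)$. Chebyshev's integral inequality lets us replace $r-t_j$ by its mean $\tau/2$. Integration gives the bound.

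**Case II: Bilinear.** For both rules, $x_k=\sum_{j<k}\Phi_j(A)f_j$ with power series $\Phi_j$. We have
$$\frac{1+z/2}{1-z/2}=1+\sum_{i\ge1}2^{1-i}z^i,\qquad 2^{1-i}\ge\frac1{i!}.$$
Hence $\Phi_j^{\rm Bil}-\Phi_j^{\rm ZOH}$ has nonnegative coefficients, and its norm at $A$ is at most its value at $\|A\|_2$. These values telescope in $j$. With $z_j=h_j\|A\|_2\le\tau m\le1$, the two states therefore differ by at most
$$\frac{M_f}{\|A\|_2}\Bigl(\prod_{j<k}\frac{1+z_j/2}{1-z_j/2}-e^{\sum_{j<k}z_j}\Bigr).$$
The claim follows from $\log\frac{1+z/2}{1-z/2}\le z+z^3/9$ on $[0,1]$.

**Sharpness.** Take $n=1$, $A>0$ and $C\equiv M_C$. Near $M_u$, let $B(u)=M_B+L_B(u-M_u)$ and $\Delta(u)=M_\Delta+L_\Delta(u-M_u)$. Use the input $u(t)=M_u-L_u\operatorname{dist}(t,\tau\mathbb Z)$.

Then $v\equiv M_u$, the cell mean of $v-u$ is $L_u\tau/4$, and $Ax(r)+f(r)=M_fe^{mr}+O(\tau)$. Integrating (3) gives $\xi(t_N)=\frac14L_u(P+Q)\tau+O(\tau^2)$. Case II transfers this to the bilinear rule. ∎

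### B.2 Proof of Theorem 1(a)

Since $A$ is Hurwitz, Lyapunov's theorem provides an inner product with $\langle Ax,x\rangle\le-\omega\|x\|^2$ for some $\omega>0$. We use its norm, so that $\|e^{sA}\|\le e^{-\omega s}$. By (2), continuous and ZOH states are $O(1)$. We also use
$$0<\sigma'(z)\le\min(1,e^z),\qquad\sigma(z)\le e^z,\qquad\sigma(z+b)=z_++O(1). \tag{4}$$
For $\kappa\ge1$, put $\ell=\kappa^{-1/(1+\gamma)}$ and $\rho=\ell^\gamma$. Then $\kappa\rho\ell=1$ and $1/\kappa\le\rho\le1$.

**Lemma 2.** *If $\delta\ge0$ and $|\delta(r)-\delta(t)|\le\kappa|r-t|^\gamma$ on $[0,1]$, then for $r\le t$,*
$$|\delta(r)-\delta(t)|\le2\kappa\rho\,(1+S(r,t)).$$

*Proof.* Let $j=|\delta(r)-\delta(t)|$, so that $t-r\ge(j/\kappa)^{1/\gamma}$. Next to the endpoint with the larger value, $[r,t]$ contains an interval of length $(j/2\kappa)^{1/\gamma}$ on which $\delta\ge j/2$. Thus $S\ge\kappa(j/2\kappa)^{(1+\gamma)/\gamma}$, which rearranges to $j\le2\kappa\rho S^{\gamma/(1+\gamma)}$. ∎

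**Lemma 3.** *Let $u\in\mathcal U_\gamma$, and let $v$ be a measurable input in the unit ball with $\|v-u\|_\infty\le\epsilon\le1$. Then $\|\xi\|_\infty\lesssim\epsilon$ for $\kappa\le1$, and*
$$\|\xi\|_\infty\lesssim\epsilon+\rho^p\min(1,\kappa\epsilon)\qquad\text{for }\kappa\ge1.$$
*The constants depend only on $A,b,p$, the Lipschitz constant of $f$ on the unit ball, and the constant in $\|f\|\lesssim|g|^p$ there.*

*Proof.* Let bars denote averages of the two runs, such as $\bar\delta=(\delta+\tilde\delta)/2$. Subtracting the equations gives
$$\xi'=\bar\delta A\xi+D,\qquad D=(\tilde\delta-\delta)(A\bar x+\bar f)+\bar\delta(\tilde f-f).$$
Since $\int_0^te^{-\omega\bar S(r,t)}(1+\bar\delta(r))\,dr\le1+1/\omega$, it suffices to bound $\|D\|/(1+\bar\delta)$ by the claimed quantity. The second term of $D$ is $O(\bar\delta\epsilon)$. For the first, note that
$$J:=|\tilde\delta-\delta|\le\min(\kappa\epsilon,2\bar\delta)\le2(1+\bar\delta)\min(1,\kappa\epsilon). \tag{5}$$
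As $A\bar x+\bar f=O(1)$, this settles the cases $\kappa\le1$ and $p=0$. Now assume $\kappa\ge1$ and $p\ge1$.

*The size of the state.* Put $Z(t)=g(t)_++\epsilon+\rho$. Apply Lemma 2 to the function $\sigma(\kappa(g-\epsilon)+b)$, which is at most $\tilde\delta$. Together with (4), this gives
$$\tilde g(r)_+\le(g(r)-\epsilon)_++2\epsilon\lesssim Z(t)\bigl(1+\tilde S(r,t)\bigr),\qquad r\le t.$$
Where $\tilde g<0$, (4) gives $\tilde\delta|\tilde g|^p\lesssim\kappa^{-p}\le Z(t)^p$. Splitting (2) by the sign of $\tilde g$, we get
$$\|\tilde x(t)\|\lesssim Z(t)^p\Bigl(1+\int_0^\infty e^{-\omega s}(1+s)^p\,ds\Bigr)\lesssim Z(t)^p.$$
The choice $v=u$ gives the same bound for $x$. Consequently
$$\|A\bar x+\bar f\|\lesssim|g|+\epsilon+\rho^p.$$

*The size of the defect.* The products $J\epsilon$ and $J\rho^p$ are controlled by (5). It remains to show $J|g|\lesssim(1+\bar\delta)\epsilon$.

- If $g\ge0$, then $Jg\le\epsilon\kappa g\lesssim\epsilon(1+\delta)$ by (4).
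- If $-2\epsilon\le g<0$, then $J|g|\le4\bar\delta\epsilon$.
- If $g<-2\epsilon$, then $g$ and $\tilde g$ are both at most $-|g|/2$. Hence $J|g|\le\epsilon\kappa|g|e^{b-\kappa|g|/2}\lesssim\epsilon$. ∎

We now treat the three rules. We use the following fact, which is immediate by induction:
$$\|z_{k+1}\|\le(1-\theta_k)\|z_k\|+\theta_kM,\quad0\le\theta_k\le1\quad\Longrightarrow\quad\|z_k\|\le\max(\|z_0\|,M). \tag{6}$$
Note that $h_k\lesssim\kappa\tau$ for $\kappa\ge1$.

**Case I: ZOH.** Apply Lemma 3 to the held input, with $\epsilon=\tau^\gamma$.

**Case II: Bilinear.** For $x=(I-hA/2)z$, we have
$$\|x\|^2-\|R(h)x\|^2=-2h\langle Az,z\rangle\ge\frac{2h\omega\|x\|^2}{(1+h\|A\|/2)^2}.$$
Hence $\|R(h)\|\le1-c\min(h,1/h)$ for some $c>0$. With $a_k=A^{-1}f_k$ and $R_k=R(h_k)$, the rule reads $x_{k+1}+a_k=R_k(x_k+a_k)$.

Suppose first that $\kappa\tau\le1$. The difference $d_k=x_k-\tilde x(t_k)$ from ZOH satisfies
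$$d_{k+1}=R_kd_k+(R_k-e^{h_kA})(\tilde x(t_k)+a_k).$$
The last term is $O(h_k^3)$, so (6) gives $\|d_k\|\lesssim(\kappa\tau)^2$, as required.

Suppose next that $\kappa\tau>1$. It suffices to prove $\|x_k\|\lesssim1+\tau^\gamma\min(\kappa\tau,1/\tau)$. For any vectors $\hat a_k$, the shifted state $z_k=x_k+\hat a_k$ obeys
$$z_{k+1}=R_kz_k+r_k,\qquad r_k=R_k(a_k-\hat a_k)+\hat a_{k+1}-a_k. \tag{7}$$
The choice $\hat a_k=a_k$ gives $r_k=O(\tau^\gamma)$, and hence $\|x_k\|\lesssim1+\tau^{\gamma-1}$.

For the other bound, let $\hat a_k=a_k$ if $\min(h_{k-1},h_k)\ge1$ and $\hat a_k=0$ otherwise, where $h_{-1}=h_0$. Put $W=1+\kappa\tau^{1+\gamma}$. Adjacent values of $h_k$ differ by at most $W-1$.

- If $h_k<1$, both shifts in (7) vanish, and $r_k=(R_k-I)a_k=O(h_k)$.
- If $1\le h_k<W$, then $r_k=O(1)=O(W/h_k)$.
- If $h_k\ge W$, then $h_{k\pm1}\ge1$, and $r_k=a_{k+1}-a_k=O(\tau^\gamma)=O(W/h_k)$.

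In each case $\|r_k\|\lesssim W\min(h_k,1/h_k)$. By (6), $\|x_k\|\lesssim W$.

**Case III: Euler.** The difference from ZOH satisfies
$$d_{k+1}=e^{h_kA}d_k+\int_0^{h_k}(I-e^{sA})\,ds\,f_k.$$
The last term is $O(h_k\min(h_k,1))$, while $1-e^{-\omega h_k}\gtrsim\min(h_k,1)$. Thus (6) gives $\|d_k\|\lesssim\kappa\tau$. ∎

### B.3 Proof of Theorem 1(b)

It suffices to bound the error from below by each term separately. Throughout, $\kappa$ is large and $\tau$ is small.

Let $\phi(t)=\frac1{20}\sin^2(\pi t)$. Since $\phi,\phi',\phi''$ are bounded by one, the scalar function $\tau^\gamma\phi(t/\tau)$ satisfies the bounds defining $\mathcal U_\gamma$, for every $0<\gamma\le2$. This remains true if it is set to zero outside a union of grid cells. It vanishes at every grid point.

**Step 1: The term $\Lambda$, for every rule.** We construct two inputs with equal samples whose continuous outputs differ by $\gtrsim\Lambda$. Any rule errs by at least half that difference on one of them.

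Write $f=g^pf_*$. By maximality of $p$, there is $u^\flat$ with $g(u^\flat)=0$ and $B_0=f_*(u^\flat)\ne0$. Put $V=B_0$ if $p=0$ and $V=AB_0$ otherwise. By observability and analyticity, we can choose $u^*$ with $g(u^*)<0$, and $T\in(0,1/2)$, so that
$$C_*V\ne0,\qquad\text{where }C_*=C(u^*)e^{\sigma(b)TA}.$$
By homogeneity, $u^\flat$ and $u^*$ may be rescaled to be as small as we wish.

Let $\chi$ be smooth, zero on $[0,T]$, positive after $T$, and equal to one on $[3/4,1]$. Let $\beta(t)=\mu\rho(1-t/\ell)_+$ if $p\ge1$, and $\beta=0$ if $p=0$. Let $\mathcal I$ be the union of the grid cells contained in $[\ell,T]$; its length is at least $T/2$. Put $\eta=\theta\min(\tau^\gamma,1/\kappa)$ and define
$$u^0=u^\flat+\beta\hat w+\chi\,(u^*-u^\flat),\qquad u^1(t)=u^0(t)+\eta\,\phi(t/\tau)\mathbf 1_{\mathcal I}(t)\,\hat w.$$
The Hölder constant of $\beta$ is at most $\mu$. Thus both inputs lie in $\mathcal U_\gamma$ if $0<\mu,\theta\le1/3$ and $u^\flat,u^*$ are small. Their samples agree. Below, $o(1)$ refers to $\kappa\to\infty$ and is uniform in $\tau$.

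*On $[0,\ell]$* the inputs agree. We claim that
$$Ax(\ell)+f(u^\flat)=\rho^p(X+o(1)),\qquad C_*X\ne0,$$
for a fixed vector $X$. If $p=0$, then $x(\ell)=O(\ell)$ and $X=V$. If $p\ge1$, substitute $t=\ell(1-r)$ for the integration variable in (2). Then $\ell\delta=\mu r+O(\ell)$ and $f=(\mu\rho r)^p(B_0+O(\rho))$. Therefore
$$X=\mu^{p+1}\int_0^1r^{p+1}e^{\mu r^2A/2}V\,dr.$$
As $\mu\to0$, we have $(p+2)\mu^{-p-1}X\to V$. Fixing $\mu$ small proves the claim.

*On $[\ell,T]$* the clock of $u^0$ is $s=\sigma(b)(T-\ell)$. That of $u^1$ is $s+\Theta$, where $\Theta\asymp\kappa\eta\le\theta$. The forcing of $u^1$ is $f(u^\flat)+O(\eta^{\max(p,1)})$. Hence
$$x^1(T)-x^0(T)=(e^{\Theta A}-I)A^{-1}e^{sA}\bigl(Ax(\ell)+f(u^\flat)\bigr)+O(\eta^{\max(p,1)}).$$
Divided by $\rho^p\kappa\eta$, the remainder is $O(1/\kappa)$ if $p=0$ and $O(\ell^p)$ if $p\ge1$.

*On $[T,1]$* the inputs agree again, and $g<0$ after $T$. The remaining clock is $o(1)$ by dominated convergence. Since both inputs equal $u^*$ at $t_N$,
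$$y^1(t_N)-y^0(t_N)=\rho^p\Theta\,\bigl(C_*X+O(\theta)+o(1)\bigr).$$
Fix $\theta$ small and then $\kappa_0$ large. The difference has size $\gtrsim\rho^p\min(1,\kappa\tau^\gamma)=\Lambda$.

**Preparation for the remaining steps.** Homogeneity gives, for each of the three rules,
$$E(\kappa,\tau)\ge\alpha^{q+q'}E(\alpha\kappa,\tau),\qquad0<\alpha\le1. \tag{8}$$
In Steps 2 and 3 it is therefore enough to treat $\kappa\tau\le h_*$ and $\kappa\tau\ge h^*$, for a small constant $h_*$ and a large constant $h^*$. The range between them follows from (8) with $\alpha=h_*/(\kappa\tau)$, because $\alpha\kappa=h_*/\tau$ is large.

By nondegeneracy, there is a unit vector $u^\circ$ with $g(u^\circ)>0$ such that
$$K(s)=C(u^\circ)e^{sA}f(u^\circ)\quad\text{satisfies}\quad G:=\int_0^\infty K=-C(u^\circ)A^{-1}f(u^\circ)\ne0,\qquad K(0)\ne0.$$
We use inputs $u=\zeta(t)u^\circ$ with $1/2\le\zeta\le1$, for which $\delta\asymp\kappa$. In the variable $s=S(r,t)$, formula (2) becomes
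$$y(t)=\zeta(t)^{q'}\int_0^{S(0,t)}K(s)\,\zeta(r(s))^q\,ds. \tag{9}$$

**Step 2: The term $\tau^\gamma$.** For small $\kappa\tau$, compare $\zeta^0\equiv1/2$ with $\zeta^1=1/2+\tau^\gamma\phi(t/\tau)$ at time $t_N$. Their samples agree. Their total clocks are $\gtrsim\kappa$ and differ by at most $\kappa\tau^\gamma$.

As a function of $s$, the quantity $\psi=(\zeta^1)^q-2^{-q}$ is $O(\tau^\gamma)$, has period $O(\kappa\tau)$, and has mean $\bar\psi\asymp\tau^\gamma$. So $\psi-\bar\psi$ has a primitive of size $O(\kappa\tau^{1+\gamma})$. Integration by parts in (9) gives
$$2^{q'}\bigl(y^1(t_N)-y^0(t_N)\bigr)=G\bar\psi+O\bigl(\tau^\gamma(\kappa\tau+\kappa e^{-c\kappa})\bigr).$$
Thus *every* rule has $E\gtrsim\tau^\gamma$ in this range.

For large $\kappa\tau$, consider ZOH; the other two rules are covered by Step 3. Let $\zeta=1/2$ on $[0,\tau]$, let it increase linearly to $(1+\tau^\gamma)/2$ at $3\tau/2$, and keep it constant afterwards. The state $x_2$ is the exact response to the constant input $u^\circ/2$. Its clock is $\gtrsim\kappa\tau$ and differs from the true clock by at most $\kappa\tau^{1+\gamma}$.

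In (9) at $t_2$, the quantity $\zeta^q-2^{-q}$ equals its maximum $\psi_0\asymp\tau^\gamma$ for $s\le c\kappa\tau$. Hence
$$y(t_2)-y_2=\zeta(t_2)^{q'}\bigl(G\psi_0+O(\tau^\gamma\kappa\tau e^{-c\kappa\tau})\bigr),$$
which has size $\gtrsim\tau^\gamma$.

**Step 3: The terms $\min(1,\kappa\tau)^2$ and $\kappa\tau$.** Take $\zeta\equiv1$, so that $h_k=h\asymp\kappa\tau$. The bilinear and Euler errors at step $k$ are, respectively,
$$C(u^\circ)\bigl(R(h)^k-e^{khA}\bigr)A^{-1}f(u^\circ),\qquad h\sum_{j<k}K(jh)-\int_0^{kh}K.$$
Since $K$ is analytic, nonzero and decaying, some $s_0>0$ has $K''(s_0)\ne0$ and $K(s_0)\ne K(0)$.

For small $h$, take $k=\lfloor s_0/h\rfloor$, which is at most $N$ when $\kappa$ is large. Use $R(h)=\exp(hA+h^3A^3/12+O(h^5))$ for the first error and the trapezoidal rule for the second. They become
$$\tfrac1{12}s_0K''(s_0)h^2+O(h^3),\qquad\tfrac12\bigl(K(0)-K(s_0)\bigr)h+O(h^2).$$
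For large $h$, take $k=1$. Since $R(h)+I=2(I-hA/2)^{-1}=O(1/h)$, the errors are $G+O(1/h)$ and $hK(0)+O(1)$. This proves both bounds.

**Step 4: The last bilinear term.** If $\kappa\tau\le1$, this term is at most $\tau^\gamma$. If $\kappa\tau>1$, Step 3 gives $E_{\rm Bil}\gtrsim1$, so we may lose an additive constant.

Take $\zeta=1/2+\tau^\gamma\phi(t/(2\tau))$. Then $f_{k+1}-f_k=(-1)^k\psi_1f(u^\circ)$ with $\psi_1\asymp\tau^\gamma$. By (7), the vectors $z_k=(-1)^k(x_k+a_k)$ satisfy
$$z_{k+1}=-R_kz_k-\psi_1A^{-1}f(u^\circ).$$
Each $-R_k$ is a contraction within $O(1/(\kappa\tau))$ of $I$. A product of at most $k$ of them is therefore $I+O(k/(\kappa\tau))$, and
$$C(u^\circ)z_k=k\psi_1\bigl(G+O(k/(\kappa\tau))\bigr)+O(1).$$
Choose $k=\lfloor c_1\min(\kappa\tau,1/\tau)\rfloor$ with $c_1$ small. Since $a_k$ and $y(t_k)$ are bounded, $E_{\rm Bil}\ge c\,\tau^\gamma\min(\kappa\tau,1/\tau)-O(1)$. ∎

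### B.4 Proofs of the corollaries and of Proposition 1

For a Lipschitz input, $F=Ax+f$ satisfies $F'=\delta AF+f'$ almost everywhere. Thus
$$Ax(t)+f(t)=e^{S(0,t)A}f_0+\int_0^te^{S(r,t)A}f'(r)\,dr. \tag{10}$$

*Proof of Corollary 1.* We may assume $\|B\|_2=1$ and $a=\max(M_u,L_u)>0$. Apply Lemma 3 to $u/a$, with $\gamma=1$, $p=2$, $\kappa=|w|a$ and $\epsilon=L_u\tau/a$. That lemma does not use observability. Since $\rho^2=1/\kappa$, the normalized state error is at most $c(A,b)\epsilon$ for every $\kappa\ge0$. Multiplying by $a^2$ and by the readout bound $\|C\|_2M_u$ proves the first claim.

On the input $\alpha u$, this bound is $O(\alpha^3\tau)$. Choose an interval on which $wu$ is bounded below by a positive number, so that $\delta\gtrsim\alpha$ there. By (10), $\alpha^{-2}x\to-A^{-1}Bu^2$ uniformly on its second half. That half contains a grid point for small $\tau$, so $\max_k|y(t_k)|\gtrsim\alpha^3$. ∎

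*Proof of Corollary 2.* Lemma 3 covers $\kappa\le1$. If $p\gamma\le1+\gamma$, then $\Lambda$ is maximal at $\kappa=\tau^{-\gamma}$, where it equals $\tau^{p\gamma^2/(1+\gamma)}$. Otherwise $\Lambda\le\tau^\gamma$ for all $\kappa\ge1$. This gives the upper bound. For an arbitrary rule, use Step 1 at $\kappa=\tau^{-\gamma}$ and Step 2 at $\kappa=\kappa_0$. ∎

*Proof of Proposition 1.* We may take $g(u)=u$. Fix $\tau$, let $\kappa\to\infty$, and put $u^0(t)=(1/4-t)_+-(t-1/2)_+$.

Let $\lambda_0\ne0$ be an eigenvalue with nonnegative real part. By controllability, it has a left eigenvector $l$ with $lB=1$. From (10),
$$lAx(1/4)=e^{\lambda_0S(0,1/4)}\Bigl(\frac1{16}-\int_0^{1/4}2u^0(r)e^{-\lambda_0S(0,r)}\,dr\Bigr).$$
On this interval $u^0=\delta/\kappa+O(1/\kappa)$. Also $|e^{-\lambda_0S}|\le1$ and $\bigl|\int\delta e^{-\lambda_0S}\bigr|\le2/|\lambda_0|$. The integral in the display is therefore $O(1/\kappa)$, and $\|x(1/4)\|\gtrsim1$.

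Form $u^1$ by adding $\eta\phi(t/\tau)$ on one grid cell inside $[1/4,1/2]$. Any extra clock $\Theta\in[0,1]$ is obtained with $0\le\eta\le c(\tau)/\kappa$. For large $\kappa$, the input $u^1$ lies in $\mathcal U_1$ and has the same samples as $u^0$. The added forcing and the clock after time $1/2$ both tend to zero. Thus, uniformly in $\Theta$,
$$y^1(t_N)-y^0(t_N)=u^0(t_N)\,Ce^{(\sigma(b)/4+o(1))A}(e^{\Theta A}-I)x(1/4)+o(1).$$
By observability and invertibility of $A$, the map $z\mapsto\max_{\Theta\in[0,1]}|Ce^{\sigma(b)A/4}(e^{\Theta A}-I)z|$ is a norm. Since $|u^0(t_N)|\ge3/8$, a suitable $\Theta$ makes the difference $\gtrsim1$ in size, with a constant independent of $\tau$. ∎

### B.5 Proof of Theorem 2

**Upper bound.** Put $\lambda=\sqrt\kappa\,\tau+\kappa\tau^\gamma$. Since the states are bounded, we may assume that $\lambda$ is small. Let $S_{jk}=S(t_j,t_k)$ and $\tilde S_{jk}=\sum_{i=j}^{k-1}h_i$. We first show that
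$$S_{jk}-\tilde S_{jk}=\tfrac\tau2\bigl(\delta(t_k)-\delta(t_j)\bigr)+O(\kappa\tau^\gamma). \tag{11}$$
The remainder is the error of the trapezoidal rule for $\delta$. Replacing $g$ by its piecewise linear interpolant changes it by at most $\kappa\tau^\gamma$.

Let $\beta_i$ be the slope of the interpolant on cell $i$, and put $z_i=\kappa g(t_i)+b$. The new integrand is convex on each cell. Its trapezoidal error there lies between zero and
$$\tfrac18\kappa\tau^2\beta_i\bigl(\sigma'(z_{i+1})-\sigma'(z_i)\bigr).$$
Sum by parts, using $0<\sigma'<1$, $|\beta_i|\le1$ and $|\beta_{i+1}-\beta_i|\le\tau^{\gamma-1}$. The total is at most $\kappa\tau^2(2+\tau^{\gamma-2})\lesssim\kappa\tau^\gamma$, which proves (11).

Lemma 2 with exponent one gives $|\delta(t_k)-\delta(t_j)|\le2\sqrt\kappa\,(1+S_{jk})$. Hence $|S_{jk}-\tilde S_{jk}|\lesssim\lambda(1+S_{jk})$. For small $\lambda$ this implies $\tilde S_{jk}\ge(S_{jk}-1)/2$, so
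$$\|e^{S_{jk}A}-e^{\tilde S_{jk}A}\|\lesssim\lambda(1+S_{jk})e^{-\omega S_{jk}/2}\lesssim\lambda.$$
The ZOH analogue of (10) is
$$Ax_k+f_k=e^{\tilde S_{0k}A}f_0+\sum_{j=1}^ke^{\tilde S_{jk}A}(f_j-f_{j-1}).$$
In (10), replacing $S(r,t_k)$ by $S_{jk}$ on each $[t_{j-1},t_j]$ costs $O\bigl(\tau\int_0^\infty\|Ae^{sA}\|\,ds\bigr)=O(\tau)$ in total. Subtraction now yields
$$A\bigl(x(t_k)-x_k\bigr)=\bigl(e^{S_{0k}A}-e^{\tilde S_{0k}A}\bigr)f_0+O(\tau+t_k\lambda). \tag{12}$$
The right side is $O(\lambda)$, as required.

**Lower bound.** The hypothesis forces $p=0$. In Step 1 of Section B.3 we then have $\beta=0$, and both inputs lie in $\mathcal U_\gamma$ also for $1<\gamma\le2$. That step gives $E\gtrsim\min(1,\kappa\tau^\gamma)$ without change. It remains to prove $E_{\rm ZOH}\gtrsim\min(1,\nu)$, where $\nu=\sqrt\kappa\,\tau$.

Choose $u^\flat$ with $g(u^\flat)=0$, $\|u^\flat\|\le1/2$ and $C(u^\flat)A^{-1}f(u^\flat)\ne0$. Take $u(t)=u^\flat+t\hat w/2$. This input belongs to every $\mathcal U_\gamma$, so we may use (11) and (12) with $\gamma=2$. It has $\delta(t)=\kappa t/2+O(1)$. Put $K(s)=C(u^\flat)e^{sA}f(u^\flat)$, and fix $s_0>0$ with $K(s_0)\ne0$.

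For small $\nu$, choose $t_k=2\sqrt{s_0/\kappa}+O(\tau)$ and put $\epsilon=\nu+\kappa^{-1/2}$. Then $S_{0k}=s_0+O(\epsilon)$, and (11) gives $S_{0k}-\tilde S_{0k}=\nu(\sqrt{s_0}/2+O(\epsilon))$. By (12),
$$y(t_k)-y_k=\nu\bigl(\tfrac12\sqrt{s_0}\,K(s_0)+O(\epsilon)\bigr).$$
For large $\nu$, we have $x_1=O(\tau)$, while (10) gives $x(\tau)=-A^{-1}f(u^\flat)+O(\tau+e^{-c\nu^2})$. The error at $t_1$ is then $\gtrsim1$. Intermediate values of $\nu$ follow from (8). ∎

## C Limitations

The results concern one layer on a fixed time interval. The constants depend on $A$ and $b$, and they may be large for weakly damped systems. In particular, we do not claim uniformity in the horizon, which Humphries and Midgley obtain for their bound. The lower bounds are worst-case statements, and several of the extremal inputs depend on $\tau$. For $\gamma>1$ we prove sharpness only for ZOH, under the condition of Theorem 2. We report no experiments, and deep stacks with normalization remain open.
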